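# Learning single-index polynomials from linearly many samples has a super-exponential cost in the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the sample complexity of learning a Gaussian single-index polynomial $\sigma_*(\langle x,\theta\rangle)$ in $\mathbb R^d$ depends on its degree $q$. Lee, Oko, Suzuki and Wu proved that SGD with batch reuse succeeds with $C(q)\,d\,\mathrm{polylog}\,d$ samples, where $C(q)$ rests on a compactness argument. With unlimited computation, $C(q)=e^{O(q)}$ is enough. We show that neither batch reuse nor any efficient statistical query (SQ) learner can attain this. We construct a degree-$q$ link for which every label transformation has correlation at most $\exp(-q^{3/2-o(1)})$ with the low-order Hermite polynomials. Both kinds of learner then need $C(q)\ge\exp(q^{3/2-o(1)})$, although $O(d\log q)$ samples identify the target. In particular, SQ learning becomes superpolynomially hard at degree $(\log d)^{2/3+o(1)}$. In the other direction, we give a spectral algorithm that uses $d\exp(O(\min\{q^2,q\sqrt{\log d}\}))$ samples. The hard link is an equioscillating polynomial whose first $q^{1-o(1)}$ harmonics are cancelled exactly along a tilted line in the complex plane.

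## 1 Introduction

Consider i.i.d. samples from the model
$$y=\sigma_*(\langle x,\theta\rangle)+\varsigma,\qquad x\sim\mathcal N(0,I_d),\qquad\|\theta\|=1,\tag{1}$$
where $\varsigma$ is independent noise and $\sigma_*$ is a polynomial of degree $q$. One-pass SGD needs $d^{\Theta(p)}$ samples, where $p$ is the information exponent of $\sigma_*$ [BGJ21]. A nonlinear transformation of the labels always lowers this exponent to at most two [CM20], and reusing a sample produces such transformations implicitly [DTA+24]. Lee, Oko, Suzuki and Wu [LOSW24] turned this observation into a learning guarantee for two-layer networks with
$$n=C(q)\cdot d\,\mathrm{polylog}\,d\tag{2}$$
samples. Weak recovery was obtained concurrently in [ADK+24].

The dependence on $d$ in (2) is optimal up to logarithms, so any substantial improvement must come from $C(q)$. This constant is described as exponential in [LOSW24, Section 3.2], but the transformation behind it is found by compactness, which gives no rate. An exponential constant would match what exhaustive search guarantees. It would also keep the sample size at $d^{1+o(1)}$ for all $q=o(\log d)$. We therefore ask:

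> *Can efficient learning of single-index polynomials stay near the information-theoretic limit in the degree as well as in the dimension?*

### 1.1 Our Contributions

The answer is negative, for batch reuse and for SQ learners.

**Theorem (informal).** *There is a degree-$q$ link that can be learned from $O(d\log q)$ samples with unlimited computation, but for which neuron-wise SGD with batch reuse, and every SQ learner with polynomially many queries, needs $\tilde\Omega(d)\cdot\exp(q^{3/2-o(1)})$ samples when $d$ is large.*

- **The constant in (2) is super-exponential.** No bound of the form $e^{O(q)}d(\log d)^{O(q)}$ can hold for these learners. The SGD bound is proved directly on the trajectory. It allows any activation, loss, step size, interpolation rule and number of steps per sample.
- **Hardness begins below logarithmic degree.** For $(\log d)^{2/3+o(1)}\le q=o(\log d)$, all degree-$q$ links are learnable from $d^{1+o(1)}$ samples, yet SQ learning has superpolynomial cost.
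- **The exponent $3/2$ cannot be raised beyond $2$.** An explicit algorithm recovers $\theta$ from $e^{O(q^2)}d$ samples under any noise of bounded variance. It improves when $q\gg\sqrt{\log d}$. We do not close the gap between $3/2$ and $2$.

| | $\log(n/d)$ |
|---|---|
| Unlimited computation (Proposition 4) | $O(q)$ |
| SQ lower bound (Theorem 3) | $\Omega(\min\{q^{3/2}/\sqrt{\log q},\ q(\log d)^{1/3}\})$ |
| Spectral algorithm (Corollary 6) | $O(\min\{q^2,\ q(\log d)^{1/2}\})$ |

*Table 1: Worst case over degree-$q$ links, for $q\le e^{\sqrt{\log d}}$. The SQ row uses the usual convention $n=\tau^{-2}$ for tolerance $\tau$, and omits a factor in $n$ that is logarithmic in the number of queries.*

## 2 Problem Setting and Prior Works

**Notations.** $Z$ is a standard Gaussian with density $\gamma$, and $\mathsf{He}_j$ are the orthonormal Hermite polynomials. The letters $c,C,q_0,d_0$ denote positive absolute constants. $\mathcal P_q$ is the set of real polynomials $g$ of degree at most $q$ with $\mathbb Eg(Z)=0$ and $\mathbb Eg(Z)^2=1$. We write $f_*(x)=\sigma_*(\langle x,\theta\rangle)$. The noise satisfies $\mathbb E\varsigma=0$ and $\mathbb E\varsigma^2\le1$, and may be zero.

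### 2.1 Degree Dependence in Existing Results

The following coefficients were introduced in [DPLB24].

**Definition (signal strength).** With $y=\sigma_*(Z)+\varsigma$, let $\zeta_j(y)=\mathbb E[\mathsf{He}_j(Z)\mid y]$ and
$$\lambda_j=\|\zeta_j\|_{L^2}=\sup_{\mathbb E\psi(y)^2\le1}\mathbb E[\psi(y)\mathsf{He}_j(Z)],\qquad\Lambda_k=\max_{1\le j\le k}\lambda_j .$$

The generative exponent is the first $j\ge1$ with $\lambda_j\neq0$. Every nonconstant polynomial has $\Lambda_2>0$, and our question is how small $\Lambda_2$ can be.

- **Spectral methods.** For even links, the weak recovery threshold of the best spectral method is $n/d=1/(2\lambda_2^2)$ [MM18]. Chen and Meka [CM20, Remark 1.4] point out that their constant is not explicit. They expect thresholding to give a signal of at least $2^{-O(q^2)}$, with a scaled Chebyshev polynomial as the extreme case. That example concerns thresholding only.
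- **Gradient methods.** Later work sharpens the exponent of $d$ [CWL+25], describes the role of the learning rates [TME25], and proves lower bounds for vanilla SGD [BS26]. These results do not address the worst case of $\Lambda_2$ over $\mathcal P_q$.
- **Powers of the label.** There are polynomials for which any prescribed number of initial powers have high information exponent [OSSW24]. The first useful power determines the threshold as the noise level diverges [DKLM26]. Neither result gives a rate in $q$ that covers all transformations at fixed noise.

To our knowledge, no super-exponential lower bound was previously known for this problem.

### 2.2 Can a Polynomial Imitate a Hard Link?

The standard hard link is $\cos(\omega z)$, whose low-order signal is about $e^{-\omega^2/2}$ [SVWX17, SZB21]. A polynomial of degree $q$ can follow it on $[-R,R]$ only if $\omega R\lesssim q$. Once the polynomial starts to grow, a threshold on the labels gives a signal of size $e^{-O(R^2)}$. Balancing the two effects gives $\omega\asymp R\asymp\sqrt q$, and a signal that is only exponentially small.

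To go further we need $R\gg\sqrt q$, and hence $\omega\ll\sqrt q$. The signal of the cosine must then be removed to an accuracy far below $e^{-q}$. Approximating a known hard link does not provide this accuracy, so we arrange exact cancellations inside the space of polynomials.

## 3 A Super-exponential Lower Bound

### 3.1 The Hard Link

**Theorem 1.** *Let $q\ge q_0$ and $1\le k\le cq$. There is $\sigma_*\in\mathcal P_q$ with $\mathbb E\sigma_*(Z)^4\le2$ such that, for every noise law,*
$$\Lambda_k\le\exp\Big(-\frac{c\,q^{3/2}}{\sqrt{k+\log q}}\Big).$$

The bound holds even without noise, and the fourth moment is bounded. The hardness therefore does not come from hiding the variance of $\sigma_*$ on a rare event. The proof is in Appendix A.

### 3.2 Sample Complexity

**Batch reuse.** A *reuse scheme* is a sequence of unit vectors $w_0,w_1,\dots$ with $w_0$ uniform. Round $t$ draws a fresh sample $(x,y)$ and sets
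$$w_{t+1}=\pm\big(\sqrt{1-a^2}\,w_t+a\,v\big),\qquad v=\frac{(I-w_tw_t^\top)x}{\|(I-w_tw_t^\top)x\|}.\tag{3}$$
Here $a\in[-1,1]$ is any measurable function of $y$, $\langle w_t,x\rangle$, $\|x\|$ and the earlier rounds.

Any number of gradient steps on a loss $\ell(y,\langle w,x\rangle)$ has this form, even with projection, interpolation and normalization. In particular, (3) contains the first-layer dynamics analyzed in [LOSW24], where a small second layer decouples the neurons.

**Theorem 2.** *Let $q\ge q_0$ and $d\ge d_0$, and let $\sigma_*$ be the link of Theorem 1 with $k=6$. Put $\kappa_*=\max\{\exp(-cq^{3/2}/\sqrt{\log q}),\,d^{-1/12}\}$. For every reuse scheme, with probability at least $1-\exp(-d^{1/4})$,*
$$|\langle w_t,\theta\rangle|<\kappa_*\qquad\text{for all }t\le c\,d/\kappa_*^2 .$$

By a union bound, polynomially many neurons all fail together. For fixed $q$ and large $d$, constant overlap requires $d\exp(cq^{3/2}/\sqrt{\log q})$ samples. Taking $\log d\asymp q^{3/2}/\sqrt{\log q}$ shows that a factor $(\log d)^{O(q)}$ cannot absorb this cost.

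**Statistical queries.** An SQ learner adaptively chooses functions $\Phi(x,y)\in[-1,1]$ and receives $\mathbb E\Phi$ up to an adversarial error $\tau$.

**Theorem 3.** *Let $q_0\le q\le d^{1/4}$ and $2\le Q\le\exp(d^{1/4})$. There is $\sigma_*\in\mathcal P_q$ such that the following holds for every noise law and uniformly random $\theta$. Suppose an SQ learner knows $\sigma_*$ and makes $Q$ queries of tolerance $\tau$. Suppose that with probability at least $1/2$ it returns a unit vector with $|\langle w,\theta\rangle|\ge d^{-1/4}$, or a predictor with $\|\hat f-f_*\|_{L^2}^2\le1/2$. Then*
$$\tau^{-2}\ge\frac d{\log Q}\exp\Big(c\min\Big\{\frac{q^{3/2}}{\sqrt{\log q}},\ q(\log d)^{1/3}\Big\}\Big).$$

Both theorems are proved in Appendix B. A standard covering argument shows that the obstruction is computational.

**Proposition 4.** *Let $q\ge2$ and $0<\varepsilon\le1/2$. For unknown $\sigma_*\in\mathcal P_q$, an exhaustive search achieves $\|\hat f-f_*\|_{L^2}\le\varepsilon$ with probability $0.9$ from $O(9^q(d+q)\varepsilon^{-4}\log(q/\varepsilon))$ samples. If $\sigma_*$ is known and $\mathbb E\sigma_*(Z)^4\le2$, then $O(d\varepsilon^{-4}\log(q/\varepsilon))$ samples suffice.*

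## 4 Proof Sketch

### 4.1 Equioscillation Reduces the Problem to Harmonics

Suppose a polynomial $g$ is close to $\cos\omega z$ near $[-R,R]$, and all its critical values there are exactly $\pm1$. Then $g=\cos\phi$ for an analytic phase $\phi$, and every transformation of $g$ is a Fourier series in $\phi$. It suffices to make the harmonics
$$\int e^{im\phi(z)}\mathsf{He}_j(z)\gamma(z)\,dz,\qquad m\ge1,\ j\le k,$$
small. If the contour can be moved to height of order $\omega$, the $m$-th harmonic is at most $e^{-cm\omega^2}$ for large $m$. Cancelling the first $L$ harmonics then leaves a signal of size $e^{-cL\omega^2}+e^{-cR^2}$.

### 4.2 A Tilted Carrier Separates the Harmonics

For a pure cosine, harmonic $m$ oscillates at frequency $m\omega$. The degree budget only allows perturbations of frequency $O(\omega)$, which barely affect it. We therefore start from
$$g(z)\approx\mathrm{Re}\big[e^{-i\omega z}(1-A(z))\big].$$
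The *carrier* $A$ is a complex exponential. It is tiny on $[-R,R]$, and it has constant modulus and frequency $\beta\approx\omega$ along a slightly tilted line $\Gamma$ in the upper half-plane.

On $\Gamma$ we have $e^{im\phi}\approx e^{im\omega z}(1-A)^{-m}$, and the second factor reduces frequencies modulo $\beta$. The tilt moves the centre of the Gaussian weight to a point proportional to $m$. Each harmonic thus acquires a position and a reduced frequency, and we make these pairs $W$-separated up to a constant factor, with $W\asymp\sqrt{k+\log q}$.

A wave packet placed at the pair of harmonic $m$ changes that harmonic and almost no other. The equations become nearly diagonal, and Brouwer's theorem solves them together with the equioscillation constraints. A related use of exponential kernels and residue classes to separate moment equations appears in work of Qi and He on the Fock space [QH26].

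### 4.3 The Exponent $3/2$

A region of length $R$ and bandwidth $\omega$ holds $L\asymp\omega R/W^2$ separated pairs. Balancing $L\omega^2\asymp R^2$ gives $R\asymp\omega^3/W^2$. The degree is $q\asymp\omega R$, so $R^2\asymp q^{3/2}/W$.

## 5 Beyond Constant Degree

We next limit how much Theorem 1 can be improved. Sinusoidal transformations of the labels are enough for this.

**Theorem 5.** *Let $\sigma_*\in\mathcal P_q$ and $2\le k\le q$. There are $t\in[0,1]$ and $1\le j\le k$ such that, for every noise law,*
$$\big|\mathbb E[e^{ity}\mathsf{He}_j(Z)]\big|\ge\exp\big(-C(q^2/k+k\log^2q)\big).$$

The case $k=2$ gives the rate anticipated in [CM20]. A larger $k$ gives a stronger signal at a cost of $d^{O(k)}$ samples, which is worthwhile once $q\gg\sqrt{\log d}$.

**Corollary 6.** *Let $2\le q\le e^{\sqrt{\log d}}$ and $0<\varepsilon\le1/2$. There is an algorithm that knows neither $\sigma_*\in\mathcal P_q$ nor the noise law, uses*
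$$n=\varepsilon^{-2}d\exp\big(C\min\{q^2,q\sqrt{\log d}\}\big)$$
*samples and $\mathrm{poly}(n)$ time, and returns $\hat\theta$ with $\min_\pm\|\hat\theta\pm\theta\|\le\varepsilon$ with probability $0.9$.*

The proofs are in Appendix C. Recovery therefore takes polynomial time for $q=O(\sqrt{\log d})$. By Theorem 3, it has superpolynomial SQ cost once $q\gg(\log d)^{2/3}(\log\log d)^{1/3}$.

## 6 Conclusion and Future Directions

Every polynomial link has generative exponent at most two, but the signal that certifies this can be as small as $\exp(-q^{3/2-o(1)})$. The near-optimality of batch reuse in $d$ consequently does not extend to $q$.

The main open question is the true exponent in $[3/2,2]$. Our construction spends nearly one coefficient per cancelled harmonic, so an improvement would seem to need a different mechanism. It would also be useful to extend Theorem 2 to strongly interacting neurons and to multiple passes over the whole data set.

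## Appendix A. Construction of the Hard Link

The appendices use three classical inequalities [BE95]. Let $P$ have degree at most $N$, with $|P|\le B$ on $[-R,R]$.

- Bernstein: $|P'(x)|\le NB/\sqrt{R^2-x^2}$ for $|x|<R$.
- Markov: $|P'(x)|\le N^2B/R$ for $|x|\le R$.
- Chebyshev: $|P(x)|\le B(2|x|/R)^N$ for real $|x|\ge R$.

### A.1 Parameters and Wave Packets

Fix $k\ge1$, an integer $M\ge M_0$ with $M\equiv2\pmod 4$, and $W\ge C_0\sqrt{k+\log M}$. The absolute constants $M_0,C_0$ are sufficiently large. No other constant depends on them until the last paragraph of this appendix. Set
$$\omega=MW,\quad R=\frac{M^3W}{100},\quad L=\Big\lfloor\frac{M^4}{400}\Big\rfloor,\quad\vartheta=M^{-2},\quad\upsilon=e^{-i\vartheta},$$
$$\alpha=1+\frac1M,\quad\rho=\frac\alpha{1+\alpha},\quad Y=\frac\omega{4\alpha},\quad\beta=\frac{\omega\cos\vartheta}{\alpha\cos2\vartheta},\quad\epsilon=e^{-W^2/100},\quad\delta=e^{-\omega^2/50}.$$
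Then $0.95\omega\le\beta\le\omega$, $\ 1/2\le\rho\le0.51$ and $\delta\le\epsilon^2$.

The letter $K$ denotes a factor of size at most $(e^kMW)^C$, which may change between occurrences. Taking $C_0,M_0$ large ensures $K\le\epsilon^{-1/100}$ and $Ke^\omega\le\delta^{-1/100}$ at each occurrence.

We use the complex coordinate $t$ defined by $z=iY+\upsilon t$, and let $\Gamma$ be the line on which $t$ is real. For $1\le m\le L$ put
$$t_m=\frac{(m\omega-Y)\sin\vartheta}{\cos2\vartheta},\qquad f_m=\frac{(m\omega-Y)\cos\vartheta}{\cos2\vartheta}=\beta\Big(\alpha m-\frac14\Big).$$
These numbers solve $i\upsilon(m\omega-Y)=if_m+\upsilon^2t_m$. Comparing coefficients of $t$ and $t^2$ gives, for a constant $c_m\ne0$,
$$e^{im\omega z-z^2/2}=c_m\,e^{if_mt}\,e^{-\upsilon^2(t-t_m)^2/2}.\tag{A.1}$$

**Lemma 7.** *For $1\le m\le L$ we have $0\le t_m\le R/2$ and $\mathrm{dist}(f_m,\beta\mathbb Z)\ge W/3$. If $m\neq m'$, then $|t_m-t_{m'}|\ge W$ or $\mathrm{dist}(f_m-f_{m'},\beta\mathbb Z)\ge W/3$.*

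*Proof.* First, $0\le t_m\le2L\omega\vartheta\le R/2$. Since $M/2$ is odd, $f_m/\beta=m+(2m-M/2)/(2M)$ is an odd multiple of $1/(2M)$. Hence $\mathrm{dist}(f_m,\beta\mathbb Z)\ge\beta/(2M)\ge W/3$.

If $m\not\equiv m'\pmod M$, then $(f_m-f_{m'})/\beta$ is at distance at least $1/M$ from $\mathbb Z$. Otherwise $|m-m'|\ge M$, and $|t_m-t_{m'}|\ge M\omega\vartheta=W$. ∎

For $0\le\ell\le k$ define
$$p_{m,\ell}=\pi^{-1/4}\mathsf{He}_\ell\big(\sqrt2\,\upsilon(t-t_m)\big),\qquad h_{m,\ell}(t)=p_{m,\ell}\,e^{-\upsilon^2(t-t_m)^2/2}.$$
For each $m$, the $p_{m,\ell}$ form a basis of the polynomials in $z$ of degree at most $k$. Orthonormality of the Hermite functions and a rotation of the contour give
$$\upsilon\int_{\mathbb R}h_{m,\ell}h_{m,\ell'}\,dt=\mathbf 1\{\ell=\ell'\}.\tag{A.2}$$

We have $\mathsf{He}_\ell(z)=\mathbb E(z+iZ)^\ell/\sqrt{\ell!}$, and $u^\ell/\sqrt{\ell!}\le200^{\ell/2}e^{u^2/400}$ for $u\ge0$. Hence, for complex $z$ and $t$,
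$$|\mathsf{He}_\ell(z)|\le2\cdot15^\ell e^{|z|^2/200},\qquad|h_{m,\ell}(t)|\le K\exp\Big(-\tfrac13(\mathrm{Re}\,t-t_m)^2+\tfrac23(\mathrm{Im}\,t)^2\Big).\tag{A.3}$$
For real $f$, shifting the contour by $3if/4$ and by $3if/8$ respectively yields
$$\Big|\int_{\mathbb R}h_{m,\ell}e^{ift}dt\Big|\le Ke^{-3f^2/8},\qquad\Big|\int_{\mathbb R}h_{m,\ell}h_{m',\ell'}e^{ift}dt\Big|\le Ke^{-(t_m-t_{m'})^2/6-3f^2/16}.\tag{A.4}$$
Both bounds are at most $K\epsilon^2$ when $|f|\ge W/3$. So is the second when $|t_m-t_{m'}|\ge W$.

### A.2 A Family of Polynomials

Let $r_m=\lfloor\alpha m\rfloor-1\ge0$ and $\eta_m=f_m-r_m\beta$. Then $\eta_m\in[3\beta/4,7\beta/4]\subset[0.7\omega,2\omega]$.

The unknowns range over the compact convex set $\mathcal B$ of pairs $(a,b)$ with
$$a_{m,\ell}\in\mathbb C,\ \ |a_{m,\ell}|\le\epsilon\quad(1\le m\le L,\ 0\le\ell\le k),\qquad b_j\in[-\delta,\delta]\quad(j\in\mathbb Z,\ |j\pi/\omega|\le2R).$$
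There are at most $K$ unknowns. With $\mathrm{sinc}\,z=\sin z/z$, define the entire functions
$$A=\rho e^{-i\beta t},\qquad E=\sum_{m,\ell}a_{m,\ell}h_{m,\ell}(t)e^{-i\eta_mt},\qquad H=e^{-i\omega z}(1-A)(1-E),$$
$$G(z)=\tfrac12\big(H(z)+\overline{H(\bar z)}\big)+\sum_jb_j\,\mathrm{sinc}(\omega z-j\pi).$$
The function $G$ is real on $\mathbb R$. Let $g=g_{a,b}$ be its Chebyshev series on $[-4R,4R]$, truncated at degree $N=\lceil C_1\omega R\rceil$, where $C_1$ is a large absolute constant. Then $g$ is a real polynomial that depends continuously on $(a,b)$.

We work in the regions
$$D=\{|\mathrm{Re}\,z|\le3R,\ |\mathrm{Im}\,z|\le Y-\tan\vartheta\cdot\mathrm{Re}\,z\},\qquad S=\{|\mathrm{Re}\,z|\le3R,\ |\mathrm{Im}\,z|\le1\}.$$
The upper edge of $D$ lies on $\Gamma$, at heights between $0.21\omega$ and $0.29\omega$.

**Lemma 8.** *For all $(a,b)\in\mathcal B$:*

1. *On $S$, $g=\cos\omega z+\sum_jb_j\,\mathrm{sinc}(\omega z-j\pi)+O(\delta^2)$, and $|g-\cos\omega z|\le\delta^{3/4}$.*
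2. *On $D_+=D\cap\{\mathrm{Im}\,z\ge1/2\}$, the equation $U+U^{-1}=2g$ has a unique root with $|U|<1$. This root is holomorphic in $z$, continuous in $(a,b)$, and satisfies $|U|\le e^{-\omega\,\mathrm{Im}\,z/2}$.*
3. *On $\Gamma\cap D$, $UH=1+O(K\delta)$.*

*Proof.* On $D$ the depth $u=-\mathrm{Im}\,t$ lies in $[0,0.6\omega]$. By (A.3),
$$|E|\le K\epsilon\,e^{2u^2/3-0.7\omega u}\le0.1\,e^{-0.3\omega u},\qquad|A|\le0.51\,e^{-0.3\omega u}.$$
Therefore $0.4\le|H|e^{-\omega\,\mathrm{Im}\,z}\le2$ on $D$. On $S$ we have $u\ge0.2\omega$, so $H=e^{-i\omega z}+O(e^{\omega-0.06\omega^2})=e^{-i\omega z}+O(\delta^2)$.

Next we bound the truncation error. Let $s=\omega/R=100/M^2$, and let $\mathcal E_s=\{4R\cos\xi:|\mathrm{Im}\,\xi|\le s\}$. This ellipse has semi-axes at least $4R$ and $4\omega$, so it contains $D$. On $\mathcal E_{2s}$ we have $|\mathrm{Im}\,z|,|\mathrm{Im}\,t|\le10\omega$. Using (A.3) and $|\mathrm{sinc}\,z|\le e^{|\mathrm{Im}\,z|}$, we get $|G|\le e^{C\omega^2}$ there.

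By Cauchy's estimate, the Chebyshev coefficient of order $r$ is at most $2e^{C\omega^2-2sr}$. The corresponding Chebyshev polynomial is at most $e^{sr}$ on $\mathcal E_s$. Thus, for $C_1$ large,
$$|g-G|\le2s^{-1}e^{C\omega^2-sN}\le e^{-\omega^2}\quad\text{on }D.$$
The sinc terms total at most $Ke^\omega\delta$ on $S$, and part 1 follows.

On the upper half of $D$, the same estimates give
$$|2g/H-1|\le5e^{-2\omega\,\mathrm{Im}\,z}+K\delta .$$
So $|g|\ge0.1e^{\omega\,\mathrm{Im}\,z}>1$ on $D_+$, where the small root is a holomorphic function of $g$. From $2gU=1+U^2$ we get $|U|\le1/|g|$, which proves part 2. On $\Gamma\cap D$ we have $\mathrm{Im}\,z\ge0.2\omega$, and $UH=(1+U^2)H/(2g)$ gives part 3. ∎

### A.3 Exact Cancellation

By Lemma 8(1) and Cauchy's estimates, $|g'(j\pi/\omega)|\le\delta^{3/4}$, and $|g''|\ge\omega^2/2$ on the interval $|x-j\pi/\omega|\le1/\omega$. So this interval contains a unique critical point $x_j$, which depends continuously on $(a,b)$. Let $\Gamma_R$ be the part of $\Gamma$ with $|\mathrm{Re}\,z|\le R$.

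**Lemma 9.** *There is $(a,b)\in\mathcal B$ such that $g(x_j)=(-1)^j$ whenever $|j\pi/\omega|\le2R$, and*
$$\int_{\Gamma_R}U^mp(z)e^{-z^2/2}dz=0\qquad\text{for all }1\le m\le L\text{ and all polynomials }p\text{ of degree at most }k.$$

*Proof.* We have $|x_j-j\pi/\omega|\le2\delta^{3/4}/\omega^2$, and $|g'|\le\delta^{3/4}$ between these two points. Lemma 8(1) gives
$$V_j:=g(x_j)-(-1)^j=b_j+O(\delta^{3/2}).\tag{A.5}$$

Define
$$F_{m,\ell}=\frac{(1-\rho)^m}{c_m}\int_{\Gamma_R}U^mp_{m,\ell}\,e^{-z^2/2}dz .$$
For real $t$ we have $|E|\le K\epsilon$. Since $m\le L\le K$, Lemma 8(3) shows that on $\Gamma_R$
$$U^m=e^{im\omega z}(1-A)^{-m}\big(1+mE+O(K\epsilon^2)\big).$$
Moreover,
$$(1-\rho)^m(1-A)^{-m}=\sum_{r\ge0}\pi_m(r)e^{-ir\beta t},\qquad\pi_m(r)=\binom{m+r-1}r\rho^r(1-\rho)^m.$$
Here $\pi_m$ is the negative binomial law with mean $\alpha m$, so the sum has modulus at most one. Now apply (A.1). By (A.3) and $t_m\le R/2$, extending the integral to all of $\Gamma$ costs at most $Ke^{-R^2/12}$. We obtain
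$$F_{m,\ell}=\sum_{r\ge0}\pi_m(r)\,\upsilon\int_{\mathbb R}(1+mE)\,h_{m,\ell}\,e^{i(f_m-r\beta)t}dt+O(K\epsilon^2).$$

The term without $E$ is $O(K\epsilon^2)$ by Lemma 7 and (A.4). The integral that multiplies $a_{m',\ell'}$ is
$$\upsilon\int_{\mathbb R}h_{m,\ell}h_{m',\ell'}\exp\big(i(f_m-f_{m'}-(r-r_{m'})\beta)t\big)dt .$$
By the same two results, it is $O(K\epsilon^2)$ unless $m'=m$ and $r=r_m$. In that case (A.2) applies. Hence
$$F_{m,\ell}=\mu_ma_{m,\ell}+O(K\epsilon^2),\qquad\mu_m=m\,\pi_m(r_m).\tag{A.6}$$

We claim that $\mu_m\ge1/16$. The ratio $\pi_m(r+1)/\pi_m(r)=\rho(m+r)/(r+1)$ is always at least $1/2$. It is at least $1$ exactly when $r+1\le\alpha(m-1)$. So $r^*=\lfloor\alpha(m-1)\rfloor$ is a mode, and $r_m\in\{r^*,r^*+1\}$. At least half of the mass lies in $[0,2\alpha m]$, which contains at most $4m$ integers. Thus $\pi_m(r^*)\ge1/(8m)$, and the claim follows.

By (A.5) and (A.6), the continuous map
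$$(a_{m,\ell},\,b_j)\mapsto(a_{m,\ell}-F_{m,\ell}/\mu_m,\ b_j-V_j)$$
sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which all $F_{m,\ell}$ and $V_j$ vanish. ∎

From now on, $g$ is the polynomial given by Lemma 9.

### A.4 Proof of Theorem 1

**Step 1: the phase.** Choose $R'\in[R+2,R+3]$ with $\omega R'\in\pi/2+\pi\mathbb Z$, and let $S'=S\cap\{|\mathrm{Re}\,z|\le R'\}$. On $S'$ we have $|1-g^2-\sin^2\omega z|\le\delta^{1/2}$. Outside the discs $|z-j\pi/\omega|<1/\omega$ we have $|\sin\omega z|\ge1/2$. By Rouché's theorem, $1-g^2$ has exactly two zeros in each disc in $S'$, and no others in $S'$. By Lemma 9, these two zeros are the double zero $x_j$.

Therefore $1-g^2$ has a holomorphic square root $s(z)$ on $S'$. The complement of the discs is connected, so we can choose the sign to make $s=\sin\omega z+O(\delta^{1/2})$ there. The maximum principle extends this bound to the discs. Consequently
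$$g+is=e^{i\phi},\qquad g=\cos\phi,\qquad\phi(z)=\omega z+O(\delta^{1/4}),$$
with $\phi$ holomorphic on $S'$.

On $[-R',R']$ the function $1-g^2$ never changes sign, so $|g|\le1$ and $\phi$ is real. Cauchy's estimate gives $|\phi'-\omega|\le1$ for $|\mathrm{Re}\,z|\le R+1$ and $|\mathrm{Im}\,z|\le1/2$. Hence $\mathrm{Im}\,\phi\ge\omega\,\mathrm{Im}\,z/2$ in the upper half of this rectangle.

For $1/2\le\mathrm{Im}\,z\le1$ we have $|e^{i\phi}|<1$, so $e^{i\phi}=U$ there. Thus $U$ extends holomorphically to the closed trapezoid between $[-R,R]$ and $\Gamma_R$. It satisfies $|U|\le e^{-\omega\,\mathrm{Im}\,z/2}$ throughout the trapezoid.

**Step 2: the harmonics.** For $0\le j\le k$ let
$$I_j(m)=\int_{-R}^Re^{im\phi(x)}\mathsf{He}_j(x)\gamma(x)\,dx .$$
For $m\ge1$, move the contour to $\Gamma_R$ and the two vertical sides. By (A.3), $|\mathsf{He}_j(z)\gamma(z)|\le\exp(\omega^2-(\mathrm{Re}\,z)^2/3)$ on the trapezoid. Since $R/\omega=M^2/100$ is large, the vertical sides contribute at most $e^{-R^2/4}/m$.

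For $m\le L$, the integral over $\Gamma_R$ is zero. For $m>L$ we have $m\omega^2\ge25R^2$, so that integral is at most $4e^{\omega^2-m\omega^2/10}\le e^{-R^2/4}/m$. Using conjugation for negative $m$,
$$|I_j(m)|\le2e^{-R^2/4}/|m|\qquad(m\ne0,\ 0\le j\le k).\tag{A.7}$$
For $1\le j\le k$ we also have $|I_j(0)|\le e^{-R^2/4}$, because $\mathbb E\mathsf{He}_j(Z)=0$.

**Step 3: arbitrary transformations.** Push the signed measure $\mathsf{He}_j\gamma\,\mathbf 1_{[-R,R]}\,dx$ forward under $\phi\bmod2\pi$, and let $\nu_j$ be its density on the circle. By Step 2 and Parseval's identity, $\|\nu_j\|_{L^2}\le Ce^{-R^2/4}$ for $1\le j\le k$. Also $\nu_0\ge c$: every angle has at least $c\omega$ preimages in $[-1,1]$, and each contributes $\gamma/\phi'\ge c/\omega$.

Let $\mathbb E\psi(g(Z))^2\le1$. Then $\int_0^{2\pi}\psi(\cos u)^2du\le C$. Apply Cauchy–Schwarz on the circle and on the tail, and bound the tail by (A.3):
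$$|\mathbb E[\psi(g(Z))\mathsf{He}_j(Z)]|\le Ce^{-R^2/4}+\big\|\mathsf{He}_j(Z)\mathbf 1_{|Z|>R}\big\|_{L^2}\le e^{-R^2/6}.$$
So $\Lambda_k\le e^{-R^2/6}$ without noise. With noise, $\zeta_j(y)=\mathbb E\big[\mathbb E[\mathsf{He}_j(Z)\mid g(Z)]\,\big|\,y\big]$, and the bound persists by Jensen's inequality. The same holds for every affine image of $g$.

**Step 4: normalization and degree.** We have $N\le R^2/100$. Chebyshev's inequality gives $g(x)^4\le(2|x|/R)^{4N}\le e^{x^2/25}$ for $|x|>R$, so the tails contribute $o(1)$ to the first four moments as $M_0\to\infty$. By (A.7) with $j=0$, these moments are $0,\frac12,0,\frac38$ up to $o(1)$. The standardized polynomial $\sigma_*=(g-\mathbb Eg)/\sqrt{\mathrm{Var}\,g}$ therefore has fourth moment $3/2+o(1)\le2$.

Finally, given $q$ and $k$, take $W=C_0\sqrt{k+\log q}$. Let $M$ be the largest integer with $M\equiv2\pmod4$ and $C_1M^4W^2\le q$. If $q\ge q_0$ and $k\le cq$, then $M_0\le M\le q$, so the construction applies. It gives $N\le q$ and $R^2=10^{-4}M^6W^2\ge cq^{3/2}/W$. ∎

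## Appendix B. Lower Bounds for Learning

### B.1 Proof of Theorem 2

We follow the drift and martingale approach of [BGJ21], with bounds that are uniform over the update rule. Choose the constant in $\kappa_*$ so that $\Lambda_6\le\kappa_*^6$. We also have $d^{-1/2}\le\kappa_*^6$ and $\kappa_*\le1/2$.

**One round.** Condition on the past, and suppose $\kappa=|\langle w,\theta\rangle|\le\kappa_*$. After changing the signs of $w$ and $a$ if needed, write $\theta=\kappa w+\sqrt{1-\kappa^2}\,e$ for a unit vector $e\perp w$. Let $u=\langle x,w\rangle$, $s=\langle x,e\rangle$ and $z=\langle x,\theta\rangle$. Let $r^2=\|x\|^2-u^2=s^2+\chi$, where $\chi\sim\chi^2_{d-2}$ is independent of $(u,s,y)$. The coefficient $a$ is measurable with respect to $\mathcal G=\sigma(y,u,r)$.

The Hermite addition formula gives
$$\mathbb E[s\,\mathsf{He}_i(u)\mid z]=\sqrt{(i+1)(1-\kappa^2)}\,\kappa^i\,\mathsf{He}_{i+1}(z).$$
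Given $|\Psi(y,u)|\le1$, expand $\Psi=\sum_i\Psi_i(y)\mathsf{He}_i(u)$, with $|\Psi_i|\le1$. Apply Parseval's identity in $u$ conditionally on $(z,\varsigma)$, and then integrate. This gives
$$|\mathbb E[s\,\Psi(y,u)]|\le\sum_{i\ge0}\sqrt{i+1}\,\kappa^i\lambda_{i+1}\le C\kappa_*^6 .$$

Now allow $\Psi$ to depend on $r^2$ as well. The density of $\chi$ is unimodal with maximum $O(d^{-1/2})$. Replacing the argument $s^2+\chi$ by $\chi$ therefore changes $\mathbb E[s\Psi]$ by at most $Cd^{-1/2}\mathbb E|s|^3$. Hence $\mathbb E|\mathbb E[s\mid\mathcal G]|\le C\kappa_*^6$.

Put
$$\nu=\langle v,\theta\rangle=\sqrt{1-\kappa^2}\,s/r,\qquad\nu^\circ=\nu\,\mathbf 1\{|\nu|\le d^{-1/4}\},\qquad\bar\nu=\mathbb E[\nu^\circ\mid\mathcal G].$$
The vector $v$ is uniform on the unit sphere of $w^\perp$ and independent of $r$. So $\mathbb P(\nu\ne\nu^\circ)\le2e^{-\sqrt d/4}$, $\ \mathbb E\nu^4\le C/d^2$, and $\mathbb E|\sqrt d\,\nu^\circ-\sqrt{1-\kappa^2}\,s|\le Cd^{-1/2}$. It follows that $\mathbb E|\bar\nu|\le C\kappa_*^6/\sqrt d$. By Hölder's inequality,
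$$\mathbb E\bar\nu^2\le(\mathbb E|\bar\nu|)^{2/3}(\mathbb E\bar\nu^4)^{1/3}\le C\kappa_*^4/d .$$

Let $X=a\nu^\circ-\kappa_*a^2/4$ and $b=\kappa_*\sqrt d/4$. By Hoeffding's lemma,
$$\mathbb E[e^{bX}\mid\mathcal G]\le e^{b(a\bar\nu-\kappa_*a^2/8)}\le e^{\sqrt d\,\bar\nu^2/2}\le1+\sqrt d\,\bar\nu^2,$$
where the last step uses $\sqrt d\,\bar\nu^2\le1$. Thus
$$\mathbb Ee^{bX}\le\exp(C\kappa_*^4/\sqrt d).\tag{B.1}$$

**The trajectory.** Let $T=\lfloor cd/\kappa_*^2\rfloor$ and $\kappa_t=|\langle w_t,\theta\rangle|$. Define $X_t$ as above when $\kappa_t\le\kappa_*$, and set $X_t=0$ otherwise. Except with probability $C(T+1)e^{-\sqrt d/4}$, we have $\kappa_0<\kappa_*/2$ and $|\nu_t|\le d^{-1/4}$ for all $t\le T$. We work on this event.

We have $\kappa_{t+1}=|\sqrt{1-a^2}\,\kappa_t+a\nu_t|\le\kappa_t+d^{-1/4}$. If $\kappa_t\in[\kappa_*/2,\kappa_*]$ and $\kappa_{t+1}\ge\kappa_*/2$, the expression inside the absolute value is positive. In that case $\kappa_{t+1}-\kappa_t\le X_t$.

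Suppose $\kappa_t$ first reaches $\kappa_*$ at time $t_2\le T$. Let $t_1-1$ be the last earlier time at which it is below $\kappa_*/2$. Then $\kappa_{t_1}\le0.6\kappa_*$, so $\sum_{t_1\le t<t_2}X_t\ge0.4\kappa_*$. For a fixed pair $(t_1,t_2)$, (B.1) bounds the probability of this inequality by
$$\exp\big(-0.1\kappa_*^2\sqrt d+CT\kappa_*^4/\sqrt d\big)\le\exp(-d^{1/3}/20).$$
A union bound over at most $d^3$ pairs finishes the proof. ∎

### B.2 Proof of Theorem 3

We combine the average correlation method [FGR+17] with the $\chi^2$ expansion of [DPLB24]. Let $P_\theta$ be the law of $(x,y)$, and let $P_0$ be the product of its marginals. The law $P_0$ does not depend on $\theta$.

**Lemma 10.** *Let $2\le r\le d/64$, and let $\mathcal S$ be a set of directions of uniform measure at least $e^{-r}$. The average $P_{\mathcal S}$ of $P_\theta$ over $\mathcal S$ satisfies*
$$\chi^2(P_{\mathcal S}\|P_0)\le C\Lambda_k^2\,r/d+(Crk/d)^{(k+1)/2}.$$

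*Proof.* Under $P_{\mathcal S}$ and given $y$, the $j$-th Hermite moment tensor of $x$ is $\zeta_j(y)\,\mathbb E_{\mathcal S}\theta^{\otimes j}$. Let $\kappa=\langle\theta,\theta'\rangle$ for independent uniform $\theta,\theta'\in\mathcal S$. Parseval's identity gives
$$\chi^2(P_{\mathcal S}\|P_0)=\sum_{j\ge1}\lambda_j^2\,\mathbb E\kappa^j$$
whenever the series converges. This also holds without noise. Indeed, the Hermite series then defines an $L^2$ density with the same moments as the conditional law of $x$. Both have all exponential moments, so they coincide.

For $X\ge0$, Hölder's inequality gives $\mathbb E_{\mathcal S}X\le e\|X\|_r$, with the norm taken on the whole sphere. For a unit vector $v$, the density of $\langle\theta,v\rangle$ is proportional to $(1-u^2)^{(d-3)/2}$. Hence $\|\langle\theta,v\rangle\|_p\le C\sqrt{p/d}$ and $\|(1-|\langle\theta,v\rangle|)^{-1}\|_{2r}\le C$. By Cauchy–Schwarz,
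$$\mathbb E\kappa=\|\mathbb E_{\mathcal S}\theta\|^2\le\frac{Cr}d,\qquad\sum_{j\ge l}\mathbb E|\kappa|^j=\mathbb E\frac{|\kappa|^l}{1-|\kappa|}\le\Big(\frac{Crl}d\Big)^{l/2}.$$
Use $l=2$ with $\lambda_j\le\Lambda_k$ for $j\le k$, and $l=k+1$ with $\lambda_j\le1$ for $j>k$. ∎

Take $k=\max\{8,\lceil q/(\log d)^{2/3}\rceil\}$ and $r=\log(20Q)$, and let $\sigma_*$ be the link of Theorem 1. Since $rk\le Cd^{1/2}$, the second term in Lemma 10 is at most $d^{-(k+1)/5}\le d^{-1-k/10}$. The whole bound is then at most
$$\Delta=\frac{\log Q}d\exp\Big(-c\min\Big\{\frac{q^{3/2}}{\sqrt{\log q}},\,q(\log d)^{1/3}\Big\}\Big).$$

Suppose $\tau^2>\Delta$. Fix the learner's randomness and answer every query $\Phi$ with $\mathbb E_{P_0}\Phi$. The directions with $\mathbb E_{P_\theta}\Phi>\mathbb E_{P_0}\Phi+\tau$ have measure less than $e^{-r}$. Otherwise, averaging over them and applying Cauchy–Schwarz would give $\tau\le\sqrt\Delta$. The same holds for deviations downward. So all $Q$ answers are valid outside a set of directions of measure at most $0.1$.

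The output produced from these answers is independent of $\theta$. A fixed unit vector has overlap at least $d^{-1/4}$ with probability at most $d^{-1/2}$.

For predictors, let $f_\theta=\sigma_*(\langle\cdot,\theta\rangle)$. Since $|\langle f_\theta,f_{\theta'}\rangle|\le|\langle\theta,\theta'\rangle|$, the operator $\mathbb E_\theta[f_\theta\otimes f_\theta]$ has Hilbert–Schmidt norm at most $d^{-1/2}$. Squared error at most $1/2$ requires $\hat f\ne0$ and $\langle\hat f,f_\theta\rangle^2\ge\|\hat f\|^2/2$. For a fixed $\hat f$, this has probability at most $2d^{-1/2}$.

The learner therefore succeeds with probability at most $0.1+3d^{-1/2}<1/2$. ∎

## Appendix C. Upper Bounds

### C.1 Proof of Theorem 5

The argument refines the positivity idea of [CM20] with a test polynomial of Chebyshev–Markov–Stieltjes type.

**Step 1: the test polynomial.** Let $s=\lfloor k/2\rfloor+1$. The zeros of $\mathsf{He}_s$ lie in $[-2\sqrt s,2\sqrt s]$, and two consecutive zeros $a\le0<b$ satisfy $b-a\le C/\sqrt k$ [Sze75, Chapter VI]. Put $J=[a,b]$, and let $V$ be the monic multiple of $\mathsf{He}_s(x)^2/((x-a)(x-b))$.

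Then $\deg V\le k$, $\ V\ge0$ outside $J$, and $\|V\|_{L^2(\gamma)}\le q^{Ck}$. Also $\mathbb EV(Z)=0$, because $V$ is $\mathsf{He}_s$ times a polynomial of lower degree.

**Step 2: a point where the link is large.** Let $f=\sigma_*-\sigma_*(0)$ and $R=C_2q/\sqrt k$, with $C_2$ large. Let $P(x)=f(x)(1-x^2/R^2)^q$. Let $B$ be the maximum of $|P|$ on $[-R,R]$, attained at $x_*$, and put $X=|x_*|$.

Bernstein's inequality gives $|P'|\le4qB/R$ on $[-R/2,R/2]$. Since $P(0)=0$, it follows that
$$|f|\le B/50\ \text{ on }J,\qquad X\ge R/(4q)\ge1/q .$$

We have $|f(x)|\le Be^{4qx^2/R^2}\le Be^{x^2/8}$ for all real $x$. On $[-R/2,R/2]$ this follows from $|P|\le B$, and outside it follows from Chebyshev's inequality. As $\mathbb Ef(Z)^2\ge1$, we get $B\ge1/2$.

Put $B_*=|f(x_*)|\ge Be^{qX^2/R^2}$. The weight $(1-x^2/R^2)^q$ decreases in $|x|$, so $B_*=\max_{[-X,X]}|f|$. By Markov's inequality, $|f|\ge B_*/2$ on an interval $J_*\subset[-X,X]$ of length at least $1/(2q^3)$. This interval is disjoint from $J$. At least half of it lies at distance at least $|J_*|/(4k)$ from all zeros of $V$. Hence
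$$\int_{J_*}V\gamma\ge q^{-Ck}e^{-X^2/2}.$$

**Step 3: the transformation.** Let $m=\lceil R^2/q+C_3k\log q\rceil$ with $C_3$ large, and define
$$\psi(u)=\sin^{2m}\Big(\frac{u-\sigma_*(0)}{4mB_*}\Big)\ge0 .$$
On $J_*$ we have $\psi(\sigma_*)\ge(10m)^{-2m}$. On $J$ we have $\psi(\sigma_*)\le(200m)^{-2m}e^{-X^2/2}$. The integrand $\psi(\sigma_*)V$ is nonnegative outside $J$, so
$$\mathbb E[\psi(\sigma_*(Z))V(Z)]\ge(10m)^{-2m}e^{-X^2/2}\big(q^{-Ck}-20^{-2m}q^{Ck}\big)\ge e^{-C(q^2/k+k\log^2q)}.$$

The function $\psi$ is a combination of exponentials $e^{itu}$ with $|t|\le1/(2B_*)\le1$, whose coefficients have absolute sum one. The polynomial $V$ is a combination of $\mathsf{He}_1,\dots,\mathsf{He}_k$, whose coefficients have absolute sum at most $q^{Ck}$. So some pair $(t,j)$ satisfies the claimed bound without noise. By conjugation we may take $t\ge0$. Noise multiplies the expectation by $\mathbb Ee^{it\varsigma}$, whose real part is at least $1-t^2/2\ge1/2$. ∎

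### C.2 Proof of Corollary 6

Let $\lambda$ be the bound in Theorem 5. The map $t\mapsto\mathbb E[e^{ity}\mathsf{He}_j(Z)]$ is $\sqrt2$-Lipschitz. Consider the $O(k/\lambda)$ pairs $(\psi,j)$ in which $1\le j\le k$ and $\psi(y)$ is $\cos ty$ or $\sin ty$, with $t$ on a grid of mesh $\lambda/4$ in $[0,1]$. One of these pairs has $|\mathbb E[\psi(y)\mathsf{He}_j(Z)]|\ge\lambda/4$.

Let $\mathbf{He}_j(x)$ be the normalized Hermite tensor. Then
$$\mathbb E[\psi(y)\mathbf{He}_j(x)]=\mathbb E[\psi(y)\mathsf{He}_j(Z)]\,\theta^{\otimes j}.$$
The algorithm estimates all these tensors by sample means and flattens each to a $d\times d^{j-1}$ matrix. It returns the top left singular vector of the matrix with the largest operator norm. If every error is at most $\varepsilon\lambda/100$ in operator norm, the selected population matrix has norm at least $\lambda/5$. Wedin's perturbation bound then gives the required accuracy.

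For $k=2$, the variables $\psi(y)\mathsf{He}_j(\langle x,v\rangle)$ are uniformly subexponential over unit vectors $v$. Bernstein's concentration inequality and a net show that $n=C(d+\log(1/\lambda))/(\varepsilon\lambda)^2\le\varepsilon^{-2}de^{Cq^2}$ samples suffice.

For general $k$ we have $\mathbb E\|\mathbf{He}_j(x)\|_F^2\le d^k$. A second moment bound and a union bound show that $n=Ckd^k/(\varepsilon^2\lambda^3)$ samples suffice. When $q>\sqrt{\log d}$, take $k=\lceil q/\sqrt{\log d}\rceil$. Since $\log^2q\le\log d$, this gives $n\le\varepsilon^{-2}e^{Cq\sqrt{\log d}}$. ∎

### C.3 Proof of Proposition 4

For $g\in\mathcal P_q$, the Hermite expansion gives $\|g(\langle\cdot,\theta\rangle)-g(\langle\cdot,\theta'\rangle)\|_{L^2}^2\le q\|\theta-\theta'\|^2$. The class of targets therefore has an $\varepsilon/2$-net, made of members of the class, of log-cardinality $O((d+q)\log(q/\varepsilon))$.

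For $f$ in the net, $\mathbb E[yf(x)]=1-\|f-f_*\|_{L^2}^2/2$. Gaussian hypercontractivity gives $\mathbb Ef^4\le9^q$, so $\mathbb E[y^2f(x)^2]\le9^q+1$. With the stated sample size, median-of-means estimates all these expectations to within $\varepsilon^2/8$. The maximizer $\hat f$ then satisfies $\|\hat f-f_*\|_{L^2}^2\le\varepsilon^2/4+\varepsilon^2/2$.

If the link is known and has fourth moment at most $2$, the log-cardinality drops to $O(d\log(q/\varepsilon))$ and the second moment is at most $3$. ∎
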